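# A Threshold at Infinity for the Subgradient Algorithm on Manifolds of Nonnegative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira and Oliveira suggested that positive curvature should enlarge the range of stepsizes for which a subgradient step approaches a minimizer. We study this question on complete noncompact manifolds of nonnegative sectional curvature with one end. The answer depends on the diameter $D$ of the ideal boundary. If $D<\pi/2$, then at a large distance $d$ from a fixed minimizer every step shorter than $(2\cos D-o(1))d$ approaches it, for every convex objective. The underlying inequality is asymptotically optimal on each manifold, and so is the range of steps when the volume growth is Euclidean. The same threshold governs complexity. For 1-Lipschitz convex functions, fixed accuracy, and large initial distance $R$, the total length of the steps needed in the worst case is of order $R$ if $D<\pi/2$, and of order $R^2$ if $D\ge\pi/2$. For a metric on the plane, the threshold is total curvature $\pi$.

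**Key Words.** Subgradient methods, convex functions, nonnegative curvature, ideal boundary, lower bounds.

## 1. Introduction

The subgradient method of Shor (Ref. 1) was carried over to complete Riemannian manifolds of sectional curvature $K\ge0$ by Ferreira and Oliveira (Ref. 2). Their analysis rests on an inequality that they credit to da Cruz Neto and Oliveira,

$$d^2(x_{k+1},y)\le d^2(x_k,y)+t_k^2-2t_k[f(x_k)-f(y)]/\|s_k\|. \tag{1}$$

It shows that the step approaches a minimizer $x_*$ whenever

$$0<t_k<2\delta_k,\qquad \delta_k:=[f(x_k)-f(x_*)]/\|s_k\|. \tag{2}$$

This is the Euclidean estimate, and in Section 6 of Ref. 2 they suggest that it can be improved in terms of the curvature.

Later work gave the Euclidean complexity bound $O(R^2/\epsilon^2)$ for $K\ge0$ (Ref. 3), extensions to curvature bounded below (Refs. 4–6), and lower bounds in hyperbolic space (Refs. 7–8). None of these results gains anything from positive curvature. There is an obstacle: a uniform positive lower bound on $K$ makes the manifold compact, and then every convex function is constant.

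We measure instead the accumulated effect of the curvature, through the diameter $D\in[0,\pi]$ of the ideal boundary. For a fixed point $x_*$, we show that (2) can be replaced by

$$0<t_k<2\max\{\delta_k,\ [\cos D-o(1)]\,d(x_k,x_*)\}, \tag{3}$$

where $o(1)\to0$ as $d(x_k,x_*)\to\infty$, uniformly over the convex functions minimized at $x_*$ (Theorem 4.1). On every manifold with one end, we construct examples showing that the inequality behind (3) is asymptotically optimal. If the volume growth is Euclidean, the interval (3) itself is asymptotically optimal (Theorem 5.1).

For 1-Lipschitz functions and $D<\pi/2$, the bound of Ref. 3 improves to $O(\log R+\epsilon^{-2})$ iterations, with constants that depend on the manifold (Theorem 6.1). On every manifold with one end and $D\ge\pi/2$, the steps must in the worst case have total length of order at least $R^2/\epsilon$, however they are chosen (Theorem 6.2).

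The threshold has a history in geometry. Shiohama (Ref. 9) proved that the Busemann functions of a plane are exhaustions if its total curvature exceeds $\pi$, and are not if it is less than $\pi$. Kondo and Tanaka (Ref. 10) extended the first statement to higher dimensions under a radial curvature bound; see also Ref. 11. Their Lemma 3.6 is the closest precedent of Theorem 4.1: far from the base point, the gradients of Busemann functions make a uniformly acute angle with the radial direction. Here we treat all convex functions and find the best angle. In the language of Goffin (Ref. 12), we compute a worst-case condition number at infinity. The geometric steps of Theorem 6.1 are those of Refs. 1 and 12.

## 2. Basic Concepts

Throughout, $M$ is a connected, complete, noncompact Riemannian manifold of dimension $n$, with $K\ge0$. We fix $p\in M$ and write $|x|:=d(p,x)$. Balls $B(y,\rho)$ are closed. A vector $a\in T_xM$ is *minimal from $x$ to $y$* if $\exp_xa=y$ and $\|a\|=d(x,y)$.

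We say that $M$ has *one end* if the complement of each ball has exactly one unbounded component. Otherwise, $M=N\times\mathbb R$ with $N$ compact, and convex functions depend only on the real coordinate.

A function $f:M\to\mathbb R$ is *convex* if it is convex along every geodesic. We write $s\in\partial f(x)$ if

$$f(\exp_xv)\ge f(x)+\langle s,v\rangle\quad\text{for all }v\in T_xM.$$

Convex functions are continuous and have a subgradient at every point (Ref. 13). Conversely, a function with a subgradient at every point is convex.

For $x,y\ne p$, the *comparison angle* $\alpha(x,y)\in[0,\pi]$ is defined by

$$d^2(x,y)=|x|^2+|y|^2-2|x||y|\cos\alpha(x,y).$$

**Theorem 2.1 (Toponogov).**

(a) If $a\in T_xM$ is minimal and $v\in T_xM$ is arbitrary, then $d(\exp_xa,\exp_xv)\le\|a-v\|$.

(b) The angle $\alpha(x,y)$ does not decrease when $x$ or $y$ moves toward $p$ along a minimal geodesic.

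(c) If $c:[0,1]\to M$ is a minimal geodesic, $w\in M$, and $0\le\theta\le1$, then
$$d^2(w,c(\theta))\ge(1-\theta)d^2(w,c(0))+\theta d^2(w,c(1))-\theta(1-\theta)d^2(c(0),c(1)).$$

**Proof.** See Refs. 14 and 15. □

**Definition 2.1.** For $\rho>0$, let

$$\Theta(\rho):=\max\{\alpha(x,y):|x|=|y|=\rho\},\qquad D:=\lim_{\rho\to\infty}\Theta(\rho).$$

By Theorem 2.1(b), $\Theta$ is nonincreasing, and

$$\alpha(x,y)\le\Theta(\rho)\quad\text{if }|x|,|y|\ge\rho. \tag{4}$$

The sphere $\{|x|=\rho\}$ has diameter $2\rho\sin(\Theta(\rho)/2)$ in $M$. It follows that $D$ does not depend on $p$.

The remaining facts of this section are standard (Refs. 16–17), and we include short proofs. A *ray* will always be a unit-speed minimal geodesic $[0,\infty)\to M$ starting at $p$. Identified with their initial vectors, the rays form a compact set. If $|y_j|\to\infty$, then along a subsequence the minimal geodesics from $p$ to $y_j$ converge to a ray $\zeta$, and Theorem 2.1(a) gives

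$$d(y_j,\zeta(|y_j|))=o(|y_j|). \tag{5}$$

For rays $\xi,\eta$, the angle $\alpha(\xi(r),\eta(r))$ decreases to a limit $\alpha_\infty(\xi,\eta)$ as $r\to\infty$. The function

$$d_\infty(\xi,\eta):=2\sin(\alpha_\infty(\xi,\eta)/2)=\lim_{r\to\infty}d(\xi(r),\eta(r))/r$$

is a pseudometric bounded by $\|\xi'(0)-\eta'(0)\|$, so it is continuous. By Dini's theorem,

$$e(r):=\max_{\xi,\eta}\,[\cos\alpha_\infty(\xi,\eta)-\cos\alpha(\xi(r),\eta(r))]\to0.$$

By (5), $D=\max\alpha_\infty$. Thus $D$ is the angular diameter of the ideal boundary.

The *Busemann function* of a ray $\eta$ is

$$b_\eta(x):=\lim_{L\to\infty}[L-d(x,\eta(L))].$$

**Lemma 2.1.**

(a) Let $|y_j|\to\infty$. Pass to a subsequence for which the ray $\zeta$ of (5) and the function $h:=\lim_j[|y_j|-d(\cdot,y_j)]$ exist. Then $h$ is convex and 1-Lipschitz, $h(p)=0$, and $h\ge b_\zeta$. If $a_j$ is minimal from $x$ to $y_j$, every cluster point of $a_j/\|a_j\|$ belongs to $\partial h(x)$. In particular, each $b_\eta$ is convex and has a unit subgradient at every point.

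(b) We have $b_\eta(x)\ge|x|\cos\Theta(|x|)$ for $x\ne p$, and
$$\cos\alpha_\infty(\xi,\eta)-e(r)\le b_\eta(\xi(r))/r\le\cos\alpha_\infty(\xi,\eta).$$

(c) The function $b:=\sup_\eta b_\eta$ is convex and 1-Lipschitz, and has a unit subgradient at every point. Moreover, $b(x)/|x|\to1$ as $|x|\to\infty$.

(d) If $M$ has one end, then $\alpha_\infty$ takes every value in $[0,D]$.

**Proof.** (a) The subsequence exists by the Arzelà–Ascoli theorem. If $a_j/\|a_j\|\to s$, then

$$d(\exp_xv,y_j)\le\|a_j-v\|=d(x,y_j)-\langle s,v\rangle+o(1),$$

so $s\in\partial h(x)$. If $c_j$ is the unit-speed minimal geodesic from $p$ to $y_j$, then $|y_j|-d(x,y_j)\ge L-d(x,c_j(L))$ for $L\le|y_j|$. Letting first $j$ and then $L$ tend to infinity gives $h\ge b_\zeta$.

(b) The definition of $\alpha$ gives $b_\eta(x)=|x|\lim_L\cos\alpha(x,\eta(L))$. Now apply Theorem 2.1(b).

(c) If $b_{\eta_j}(x)\to b(x)$, any cluster point of unit subgradients of $b_{\eta_j}$ at $x$ is a subgradient of $b$. The limit follows from (5) and $b(x)\le|x|$.

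(d) Let $\alpha_\infty(\xi,\eta)=D$ and $0<\theta<D$. The tails of $\xi$ and $\eta$ lie in the same component of $M\setminus B(p,j)$. The function $b_\eta(x)/|x|$ equals 1 on $\eta$ and tends to $\cos D$ along $\xi$. Hence it equals $\cos\theta$ at some $y_j$ with $|y_j|>j$. By (5) and (b), $\alpha_\infty(\zeta,\eta)=\theta$. □

## 3. The Algorithm and the Problem

For a convex function $f$, we denote its infimum by $f^*$ and its set of minimizers by $\mathcal O^*$.

**Algorithm 3.1.** See Ref. 2.

- Step 0. Take $x_1\in M$ and set $k=1$.
- Step 1. Take $s_k\in\partial f(x_k)$, and terminate if $s_k=0$.
- Step 2. Take $t_k>0$ and set $x_{k+1}=\exp_{x_k}(-t_ks_k/\|s_k\|)$.
- Step 3. Increase $k$ by one and return to Step 1.

To study a single step, we place the minimizer at $p$.

**Definition 3.1.** A *configuration* is a triple $(f,x,s)$, where $f$ is convex, $p\in\mathcal O^*$, $x\notin\mathcal O^*$, and $s\in\partial f(x)$. We associate with it

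$$\gamma(t):=\exp_x(-ts/\|s\|),\qquad \delta:=[f(x)-f^*]/\|s\|,\qquad T:=\inf\{t>0:|\gamma(t)|\ge|x|\}.$$

We use the notation $\gamma$ for any nonzero subgradient, whether or not $p$ is a minimizer. In a configuration, $0<\delta\le|x|$, and (2) says that $T\ge2\delta$. The problem is to find how much larger the curvature forces $T$ to be. Near $p$, equality occurs on every manifold.

**Proposition 3.1.** If $r>0$ is less than the injectivity radius at $p$, there is a configuration with $|x|=\delta=r$ and $T=2\delta$.

**Proof.** Take a ray $\xi$, and let $f=\max\{b_\xi,0\}$, $x=\xi(r)$, and $s=\xi'(r)$. Then $\gamma(t)=\exp_p((r-t)\xi'(0))$, so $|\gamma(t)|=|r-t|$ for $0\le t\le2r$. □

Thus no manifold allows a larger factor than 2 in (2). We look instead for a bound that also involves $|x|$.

## 4. Preliminary Results and the Improved Estimate

The first lemma is the usual consequence of having a ball inside a sublevel set. See Ref. 1 for $\mathbb R^n$ and Ref. 6 for Hadamard manifolds.

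**Lemma 4.1.** Let $f$ be convex, with $f\le f(x)$ on $B(y,\rho)$. Let $0\ne s\in\partial f(x)$, and let $a$ be minimal from $x$ to $y$. Then $\langle s,a\rangle\le-\rho\|s\|$, and

$$d^2(\gamma(t),y)\le d^2(x,y)+t^2-2t\rho\quad\text{for all }t\ge0.$$

**Proof.** Put $v=a+\rho s/\|s\|$. By Theorem 2.1(a), $\exp_xv\in B(y,\rho)$. Hence $\langle s,v\rangle\le0$, which is the first assertion. The second follows from $d(\gamma(t),y)\le\|a+ts/\|s\|\,\|$. □

The next lemma shows that the geometry alone can provide such a ball.

**Lemma 4.2.** If $0<\rho\le|x|\cos\Theta(\rho)$, then every convex function $f$ satisfies $f\le f(x)$ on $B(p,\rho)$.

**Proof.** Let $q$ maximize $f$ on $B(p,\rho)$, and suppose that $f(q)>f(x)$. Take $s\in\partial f(q)$, and let $a,w$ be minimal from $q$ to $p$ and to $x$, respectively. Then

$$\langle s,w\rangle\le f(x)-f(q)<0,$$

so $s\ne0$. Lemma 4.1, applied at $q$, gives $\langle s,a\rangle\le-\rho\|s\|$. Since $\|a\|\le\rho$, we must have $|q|=\rho$ and $a=-\rho s/\|s\|$. Therefore $\langle a,w\rangle>0$, and

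$$|x|^2\le\|a-w\|^2<\rho^2+d^2(q,x)=2\rho^2+|x|^2-2\rho|x|\cos\alpha(q,x).$$

Thus $|x|\cos\alpha(q,x)<\rho$. But $|x|\ge\rho$, so (4) gives $\alpha(q,x)\le\Theta(\rho)$. This contradicts the hypothesis. □

**Theorem 4.1.**

(a) In every configuration, and for every $\rho$ with $0<\rho\le|x|\cos\Theta(\rho)$,
$$|\gamma(t)|^2\le|x|^2+t^2-2t\max\{\delta,\rho\}\quad\text{for all }t\ge0. \tag{6}$$
In particular, $T\ge2\max\{\delta,\rho\}$.

(b) Let $D<\pi/2$ and $0<\mu<\cos D$. Choose $r_0>0$ such that $\cos\Theta(\mu r_0)\ge\mu$. If $|x|\ge r_0$, one may take $\rho=\mu|x|$ in (a) and in Lemma 4.2. Moreover, every convex function on $M$ has a minimizer in $B(p,r_0)$.

**Proof.** Part (a) follows from (1) and Lemmas 4.1 and 4.2. If $|x|\ge r_0$, then $\cos\Theta(\mu|x|)\ge\mu$, so $\rho=\mu|x|$ is admissible. In particular, $f(x)\ge f(p)$ for such $x$ and every convex $f$. Hence the minimum of $f$ on $B(p,r_0)$ is global. □

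This proves (3). For the lower bounds, we use (1) with $y$ at infinity.

**Lemma 4.3.** Let $f$ be convex, and let $\xi$ be a ray with $f(\xi(L))/L\to\lambda\in\mathbb R$. If $0\ne s\in\partial f(x)$, then

$$b_\xi(\gamma(t))\ge b_\xi(x)-\lambda t/\|s\|\quad\text{for all }t\ge0.$$

**Proof.** Take $y=\xi(L)$ in (1), subtract $L^2$ from both sides, and divide by $2L$. Then use $[d^2(w,\xi(L))-L^2]/(2L)\to-b_\xi(w)$. □

## 5. Optimality of the Estimate

We say that $M$ has *Euclidean volume growth* if

$$V:=\lim_{r\to\infty}\operatorname{vol}B(p,r)/r^n>0.$$

In this case, the Bishop–Gromov theorem gives $\operatorname{vol}B(y,\rho)\ge V\rho^n$ for all $y$ and $\rho$. We also use two other classical facts (Ref. 18). The Jacobian of $\exp_x$ is at most 1 at minimal vectors, and the geodesic flow preserves the Liouville measure $dx\,dv$ on $TM$.

To bound $T$ from above, we need geodesics for which Theorem 2.1(a) is almost an equality. The next lemma is in the spirit of the volume cone principle of Cheeger and Colding (Ref. 19), and has a direct proof. Let $a(x)$ be the minimal vector from $x$ to $p$, which is unique for almost every $x$.

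**Lemma 5.1.** Let $M$ have Euclidean volume growth, and fix $\epsilon>0$. As $r\to\infty$, the set

$$E_r:=\{(x,v)\in TM:\ |x|\le4r,\ \|v\|\le4r,\ |\exp_xv|^2\le\|v-a(x)\|^2-\epsilon r^2\}$$

has measure $o(r^{2n})$.

**Proof.** By dominated convergence, there is a constant $C$ such that

$$I(r):=\int_Me^{-|x|^2/r^2}dx=\int_0^\infty2ue^{-u^2}\operatorname{vol}B(p,ur)\,du=(C+o(1))r^n.$$

Consider the functions

$$F_1(x,v)=e^{-(|\exp_xv|^2+\|v\|^2)/r^2},\qquad F_2(x,v)=e^{-(\|v-a(x)\|^2+\|v\|^2)/r^2}.$$

By Theorem 2.1(a), $F_1\ge F_2$. The geodesic flow preserves both the measure and $\|v\|$, so

$$\int_{TM}F_1=(\pi r^2)^{n/2}I(r).$$

The identity $\|v-a\|^2+\|v\|^2=2\|v-a/2\|^2+\|a\|^2/2$ gives

$$\int_{TM}F_2=(\pi r^2/2)^{n/2}I(\sqrt2\,r).$$

Therefore $\int(F_1-F_2)=o(r^{2n})$. On $E_r$, we have $F_1-F_2\ge e^{-80}(e^\epsilon-1)$, and the result follows. □

**Theorem 5.1.** Let $M$ have one end. Let $0<\sigma\le1$, and put $\mu:=\max\{\sigma,\cos D\}$.

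(a) For all large $r$, there is a configuration with $|x|=r$, $\delta=(\sigma+o(1))r$, and
$$|\gamma(t)|\ge r-\mu t\quad\text{for all }t\ge0. \tag{7}$$
Consequently, for every $\mu'>\mu$, the inequality $|\gamma(t)|^2\le r^2+t^2-2t\mu'r$ fails when $0<t<\min\{1,2(\mu'-\mu)\}r$.

(b) If $M$ also has Euclidean volume growth, there are configurations $(f_i,x_i,s_i)$ with
$$|x_i|\to\infty,\qquad\delta_i/|x_i|\to\sigma,\qquad T_i/|x_i|\to2\mu.$$

**Proof.** By Lemma 2.1(d), there are rays $\xi,\eta$ with $\cos\alpha_\infty(\xi,\eta)=\mu$.

Both parts use the same truncation. Suppose that $h$ is convex, $h(p)=0<h(x)$, and $s\in\partial h(x)$ is a unit vector. Set

$$f:=\max\{h,\ 0,\ h(x)-\sigma r\}. \tag{8}$$

Then $p$ minimizes $f$, and $f\ge h$ with equality at $x$. Hence $(f,x,s)$ is a configuration, with $\delta=\min\{h(x),\sigma r\}$.

(a) Take $h=b_\eta$ and $x=\xi(r)$. By Lemma 2.1(b), $h(x)/r\to\mu\ge\sigma$, so $\delta/r\to\sigma$. Also, $f(\xi(L))/L\to\mu$. Lemma 4.3 gives

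$$|\gamma(t)|\ge b_\xi(\gamma(t))\ge r-\mu t.$$

In the stated range of $t$, it follows that $|\gamma(t)|^2\ge r^2-2t\mu r>r^2+t^2-2t\mu'r$.

(b) Fix $0<\kappa<\sigma$, and put $\epsilon=(\kappa/28)^2$. We construct a set of subgradient steps that is too large to be contained in $E_r$.

For $x\in B(\xi(r),\epsilon r)$ and a large integer $L$, let $A_L(x)$ be the set of unit directions of the minimal vectors from $x$ to points of $B(\eta(L),\epsilon L)$. These vectors have length at most $3L$. Integration in polar coordinates gives

$$V(\epsilon L)^n\le\operatorname{vol}B(\eta(L),\epsilon L)\le\operatorname{area}(A_L(x))\,(3L)^n/n.$$

Let $A(x)$ be the set of directions that belong to infinitely many $A_L(x)$. Then $\operatorname{area}(A(x))\ge nV(\epsilon/3)^n$. The sets $\{(x,s):s\in A_L(x)\}$ are compact, so

$$G_r:=\{(x,-ts):\ x\in B(\xi(r),\epsilon r),\ s\in A(x),\ 2\mu+\kappa\le t/r\le2\mu+2\kappa\}$$

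is a Borel set. Its measure is at least $cr^{2n}$, with $c>0$ independent of $r$, and on it $|x|,t\le4r$.

Take $r$ so large that $e(r)\le\epsilon$ and, by Lemma 5.1, $G_r\setminus E_r$ has positive measure. Choose $(x,-ts)$ in this set, with $a=a(x)$ defined. Then

$$|\exp_x(-ts)|^2>|x|^2+t^2+2t\langle a,s\rangle-\epsilon r^2. \tag{9}$$

Next, we produce the function. Since $s\in A(x)$, there are $L_j\to\infty$ and points $y_j\in B(\eta(L_j),\epsilon L_j)$ reached from $x$ by minimal geodesics with direction $s$. Let $h$ and $\zeta$ be given by Lemma 2.1(a), so that $s\in\partial h(x)$. By (5) and $\big||y_j|-L_j\big|\le\epsilon L_j$, we have $d_\infty(\zeta,\eta)\le2\epsilon$. Since $\cos\alpha_\infty=1-d_\infty^2/2$ and $d_\infty\le2$,

$$|\cos\alpha_\infty(\xi,\zeta)-\mu|\le4\epsilon. \tag{10}$$

Lemma 2.1 now gives

$$h(x)\ge b_\zeta(\xi(r))-\epsilon r\ge(\mu-6\epsilon)r>0.$$

Thus (8) defines a configuration with $(\sigma-6\epsilon)r\le\delta\le\sigma r$.

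It remains to estimate $\langle a,s\rangle$. Let $u$ be a cluster point of the unit directions of minimal vectors from $x$ to $\xi(|y_j|)$. Apply Theorem 2.1(a) at $x$ to the points $y_j$ and $\xi(|y_j|)$, and divide by $|y_j|$. In the limit, $d_\infty(\zeta,\xi)\le\|s-u\|$. By (10),

$$\langle s,u\rangle\le\mu+4\epsilon.$$

Also, $u\in\partial b_\xi(x)$, so $\langle u,a\rangle\le-b_\xi(x)\le-(1-\epsilon)r$. Since $\|a\|\le(1+\epsilon)r$,

$$\|a+ru\|^2\le(4\epsilon+\epsilon^2)r^2\le9\epsilon r^2.$$

Hence $-\langle a,s\rangle\le(\mu+7\sqrt\epsilon)r=(\mu+\kappa/4)r$. Substitution in (9) gives

$$|\gamma(t)|^2-|x|^2>t[t-(2\mu+\kappa/2)r]-\epsilon r^2\ge(\kappa^2/2-\epsilon)r^2>0.$$

Therefore $T\le(2\mu+2\kappa)r$, while $\big||x|-r\big|\le\epsilon r$. Now let $\kappa\to0$, choosing $r\to\infty$ accordingly. The matching lower bound on $T$ follows from (2) and Theorem 4.1. □

In particular, if $D\ge\pi/2$ in (b), then $T_i/\delta_i\to2$ for every $\sigma$. On these manifolds, the original estimate (2) is asymptotically exact even when $\delta$ is a small fraction of the distance.

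## 6. Complexity of the Algorithm

In this section, $p$ need not be a minimizer. Let $f$ be convex and 1-Lipschitz, with $d(x_1,\mathcal O^*)\le R$. By (1), a step of length $\epsilon$ from a point with $f(x_k)-f^*>\epsilon$ reduces the squared distance to each minimizer by more than $\epsilon^2$. Thus $\lceil R^2/\epsilon^2\rceil$ such steps reach accuracy $\epsilon$, as in Ref. 3. Their total length is about $R^2/\epsilon$. We determine when this can be improved for large $R$.

**Theorem 6.1.** Let $D<\pi/2$, let $\mu,r_0$ be as in Theorem 4.1(b), and let $0<\epsilon\le r_0\le R$. There are steps $t_1,\dots,t_N\in(0,R]$, depending only on $\mu,r_0,R,\epsilon$, such that

$$N\le\frac8{\mu^2}\log\frac R{r_0}+\frac{18r_0^2}{\epsilon^2},\qquad\sum_{k=1}^Nt_k\le\frac{8R}\mu+\frac{17r_0^2}\epsilon,$$

and the following holds. For every 1-Lipschitz convex $f$, every $x_1$ with $d(x_1,\mathcal O^*)\le R$, and every choice of subgradients, Algorithm 3.1 gives $f(x_k)-f^*\le\epsilon$ for some $k\le N$.

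**Proof.** Put $\nu=\mu/2$. We first find a point $y$ with $d(x_1,y)\le2R$ and $d(y,\mathcal O^*)\le r_0$, such that

$$f\le f(x)\ \text{ on }B(y,\nu d(x,y)),\quad\text{whenever }r_0\le d(x,y)\le2R. \tag{11}$$

Take $z\in\mathcal O^*$ with $d(x_1,z)\le R$. If $|z|\le R$, then $y=p$ has these properties, by Theorem 4.1(b).

If $|z|>R$, the same theorem gives $B(p,\mu|z|)\subset\mathcal O^*$. Let $y$ be the point at distance $R$ from $z$ on a minimal geodesic to $p$, and put $\theta=R/|z|$. Let $w\notin\mathcal O^*$ and $s\in\partial f(w)$, and let $a_z,a_p$ be minimal from $w$ to $z$ and to $p$. Then $\langle s,a_z\rangle\le0$, and Lemma 4.1 gives $\langle s,a_p\rangle\le-\mu|z|\,\|s\|$. By Theorem 2.1(c) and (a),

$$
\begin{aligned}
d^2(w,y)&\ge(1-\theta)\|a_z\|^2+\theta\|a_p\|^2-\theta(1-\theta)\|a_z-a_p\|^2\\
&=\|(1-\theta)a_z+\theta a_p\|^2\ge(\mu R)^2.
\end{aligned}
$$

Since $\mathcal O^*$ is closed, $B(y,\mu R)\subset\mathcal O^*$, and (11) follows.

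Now put $q=\sqrt{1-\nu^2}$ and $R_k=2Rq^{k-1}$. Let $m$ be the first index with $R_m<3r_0$. Take $t_k=\nu R_k$ for $k<m$, followed by $\lceil16r_0^2/\epsilon^2\rceil$ steps of length $\epsilon$. The stated bounds follow from $\log(1/q)\ge1-q\ge\mu^2/8$.

We may assume that no iterate is a minimizer. We claim that $d_k:=d(x_k,y)\le R_k$ for $k\le m$. This holds for $k=1$. Suppose that it holds for some $k<m$. If $d_k<r_0$, then

$$d_{k+1}\le(1/3+1/2)R_k\le qR_k.$$

Otherwise, (11) and Lemma 4.1 give

$$d_{k+1}^2\le d_k^2+\nu^2R_k^2-2\nu^2R_kd_k\le\max\{\nu^2,1-\nu^2\}R_k^2=R_{k+1}^2,$$

because the middle expression is convex in $d_k\in[0,R_k]$. This proves the claim.

Hence $d(x_m,\mathcal O^*)\le4r_0$. The observation preceding the theorem completes the proof. □

**Theorem 6.2.** Let $M$ have one end and $D\ge\pi/2$. Put $c_0=(1+\cos D)/2$ if $D<\pi$, and $c_0=1$ if $D=\pi$. Let $R>0$ and $0<\epsilon\le c_0R/16$. There are a 1-Lipschitz convex function $f$, a minimizer $z$, a point $x_1$ with $d(x_1,z)=R$, and a selection $s(x)\in\partial f(x)$ with the following property. For any steps, even adaptively chosen ones, Algorithm 3.1 with $s_k=s(x_k)$ satisfies

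$$f(x_k)-f^*>\epsilon\quad\text{as long as}\quad t_1+\dots+t_{k-1}\le S:=\frac{c_0R^2}{32\epsilon}.$$

**Proof.** We first find a ray $\xi$ and a 1-Lipschitz convex function $U$ such that:

(i) $U(\xi(L))/L\to0$;

(ii) $\liminf_{|x|\to\infty}U(x)/|x|\ge0$;

(iii) at every point, $U$ has a subgradient of norm at least $c_0$.

Take rays $\xi,\eta$ with $\alpha_\infty(\xi,\eta)=D$. If $D<\pi$, let

$$U=(b_\eta+|\cos D|\,b)/2.$$

Properties (i) and (ii) follow from Lemma 2.1(b) and (c). For (iii), combine unit subgradients of $b_\eta$ and $b$.

If $D=\pi$, the two rays form a line. By the splitting theorem (Ref. 15), $M$ is isometric to $M'\times\mathbb R$, with $\xi$ along the second factor. Since $M$ has one end, $M'$ is noncompact. Let $U$ be the function $b$ of $M'$, composed with the projection. It is constant on $\xi$, bounded below, and has unit subgradients, as required.

Put $\tau=\epsilon/(R+S)$. By (ii), the function $U(x)+\tau|x|$ attains its minimum at some point $z$. Therefore

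$$U(x)-U(z)\ge-\tau d(x,z)\ge-\epsilon\quad\text{on }B(z,R+S). \tag{12}$$

Let $\beta=8\epsilon/R\le c_0/2$, and define

$$g=\tfrac12\big[U-U(z)+\beta(b_\xi-b_\xi(z))\big],\qquad f=\max\{g,0\}.$$

Then $f$ is convex and 1-Lipschitz, $f^*=f(z)=0$, and $f(\xi(L))/L\to\beta/2$. At each point with $g(x)>0$, property (iii) provides $s(x)\in\partial f(x)$ with

$$\|s(x)\|\ge(c_0-\beta)/2\ge c_0/4.$$

At the other points, take $s(x)=0$.

Let $u$ be a unit subgradient of $b_\xi$ at $z$, and put $x_1=\exp_z(Ru)$. Then $b_\xi(x_1)\ge b_\xi(z)+R$, which also shows that $d(x_1,z)=R$.

We argue by induction on $k$. Suppose that $t_1+\dots+t_{k-1}\le S$ and that $g(x_j)>0$ for all $j<k$. By Lemma 4.3,

$$b_\xi(x_k)-b_\xi(z)\ge R-(2\beta/c_0)S=R/2.$$

Also, $x_k\in B(z,R+S)$. Hence (12) gives

$$g(x_k)\ge(-\epsilon+\beta R/2)/2=3\epsilon/2.\qquad\square$$

Thus, when $M$ has one end and $D\ge\pi/2$, the total length $R^2/\epsilon$ is optimal up to a constant. Steps bounded by $R$ then require $\Omega(R/\epsilon)$ iterations, in contrast with the logarithmic dependence on $R$ in Theorem 6.1.

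The following examples express the results in terms of the curvature.

**Example 6.1.** Let $M$ be diffeomorphic to $\mathbb R^2$, with total curvature $\omega\in[0,2\pi]$. Its asymptotic cone is the cone over a circle of length $2\pi-\omega$, and $V=\pi-\omega/2$ (Ref. 20). Hence $D=\pi-\omega/2$, and (3) reads

$$0<t_k<2\max\{\delta_k,\ [-\cos(\omega/2)-o(1)]\,d(x_k,x_*)\}.$$

This interval is asymptotically optimal on every such surface with $\omega<2\pi$. Theorem 6.1 applies if $\omega>\pi$, and Theorem 6.2 applies if $\omega\le\pi$.

**Example 6.2.** Let $G(r)\ge0$ be the curvature of a complete rotationally symmetric plane of total curvature $\omega$, and assume that $G$ is nonincreasing. Suppose that $K\ge G(|x|)$ at every $x\in M$, where $n\ge2$. By the comparison theorem of Ref. 21, each triangle of $M$ with a vertex at $p$ has a counterpart in that plane with the same side lengths and the corresponding vertex at the origin. Thus $\Theta$ is at most the corresponding function of the plane, and $D\le\pi-\omega/2$. The interval of Example 6.1 is therefore valid on $M$.

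**Example 6.3.** Let $n\ge2$ and $c>0$. The graph of $u\mapsto c\sqrt{1+\|u\|^2}$ over $\mathbb R^n$ has $K>0$, Euclidean volume growth, and $D=\pi/\sqrt{1+c^2}$. Theorem 6.1 applies when $c>\sqrt3$. When $c\le\sqrt3$, the estimate (2) is asymptotically exact and Theorem 6.2 applies, although the curvature is positive everywhere.

**Example 6.4.** Let $M$ be the graph of $u\mapsto\|u\|^2$ over $\mathbb R^n$, $n\ge2$, and let $p$ be its vertex. The set $\{|x|=\rho\}$ is a round sphere of radius at most $\sqrt\rho$. Hence its diameter in $M$ is at most $\pi\sqrt\rho$, and $\cos\Theta(\rho)\ge1-\pi^2/(2\rho)$. If $|x|\ge2\pi^2$, we may take $\rho=|x|-\pi^2$ in Theorem 4.1. Every such configuration satisfies

$$T\ge2|x|-2\pi^2.$$

## 7. Conclusions

At large distances, the improvement anticipated in Ref. 2 is the term $2\cos D\;d(x_k,x_*)$ in (3). Positive curvature alone does not produce it: enough curvature must accumulate to make $D<\pi/2$. That condition also places a minimizer of every convex function in a fixed ball, so the gain concerns iterates far from that ball.

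Two limitations remain. Without Euclidean volume growth, we have proved the asymptotic optimality of (6), but not that of the interval (3) itself. Also, Theorem 6.2 is a lower bound for Algorithm 3.1 with a specified selection of subgradients, and does not cover other first-order methods.
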